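\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mpost}{\mu_{\mathrm{post}}}
\newcommand{\npost}{\widetilde{\mu}_{\mathrm{post}}}
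\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Sharp Student-$t$ approximation of posterior BNNs]{Sharp Student-$t$ approximation of posterior Bayesian neural networks, uniformly in the labels and the hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Bayesian neural network of width $n$ whose output layer and Gaussian likelihood share an Inverse-Gamma$(a,b)$ variance. Caporali, Favaro and Trevisan showed that its posterior on a finite input set is within $O(n^{-1/2})$ of a Student-$t$ law in the $1$-Wasserstein distance, if $a>1/2$ and $b$ dominates the squared norm of the labels. We remove both conditions and find the exact order of the error, jointly in the width, the labels and $(a,b)$. In total variation it is $\min\{1,(1+\rho)^3/n\}$, where $\rho$ is the size of the labels in units of the posterior scale. We obtain the corresponding two-sided estimate in every Wasserstein distance for which the posterior has finite moments. The upper bounds need neither continuous activations nor invertible kernels. It follows that the Student-$t$ approximation holds uniformly over all labels exactly when $a=o(n^{2/3})$.
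\end{abstract}

\maketitle

\section{Introduction}

The posterior of a Bayesian neural network (BNN) is rarely computable, while its infinite-width limit often has a closed form. To use the limit in place of the network, one needs to know how large the error is, and for which observations and priors it is small. This paper answers both questions, up to constants, for a regression model with unknown variance on a fixed finite set of inputs.

\subsection{Background and motivation}

Wide networks with independent Gaussian parameters converge to the neural network Gaussian process (NNGP) \cite{Nea96,MHR18,LBN18}. Basteri and Trevisan \cite{BT24} proved the Wasserstein rate $n^{-1/2}$, where $n$ is the smallest hidden width. The rate $n^{-1}$ was obtained for one input by Favaro et al.\ \cite{FHM25}, and for several inputs by Trevisan \cite{Tre23} and by Celli and Peccati \cite{CP25}. Celli \cite{Cel26} added Edgeworth expansions of all orders. These faster rates assume that the limiting covariances are non-degenerate; see the comparison in \cite[Table 1]{WAG26}.

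For posteriors, convergence is due to Hron et al.\ \cite{HBN20}, and rates for a fixed likelihood are given in \cite{Tre23,CP25,Cel26}. Those rates are deduced from the prior ones through Bayes' formula, and their constants depend on the labels. Two other lines of work indicate that this dependence matters. Perturbative computations give a $1/n$ correction to the posterior mean \cite{Yai20,NBSR21}, and Naveh et al.\ \cite{NBSR21} point out that it contains a term cubic in the labels. At the large deviation scale, where outputs have size $\sqrt n$, the posterior selects a kernel different from that of the NNGP \cite{PTZ26}.

Lee et al.\ \cite{LYYL22} showed that an Inverse-Gamma prior on the variance of the output layer leads to Student-$t$ processes. The closest work to ours is that of Caporali, Favaro and Trevisan \cite{CFT25}, who give the output layer and the noise a common variance $\sigma^2\sim\mathcal{IG}(a,b)$. Their main theorem bounds the $1$-Wasserstein distance between the posterior BNN and its Student-$t$ limit by $c/\sqrt n$. It assumes Lipschitz activations, an invertible limiting kernel $K$, and
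\begin{equation}\label{eq:old}
a>\frac12,\qquad b>\Big(1+\frac{\epsilon+2}{2\epsilon+2}\Big)|y|^2,\qquad 0<\epsilon<\|K\|_{\mathrm{op}}^{-1},
\end{equation}
where $y$ denotes the labels. The constant $c$ depends on $a$, $b$ and $y$. For a given prior, \eqref{eq:old} admits only a bounded set of labels.

\subsection{Our contribution}

Theorem \ref{thm:main} improves this result in four respects.
\begin{enumerate}
\item The rate is $1/n$. It holds in total variation and in $\W_p$ for every $p$ below the number of degrees of freedom of the limit.
\item Condition \eqref{eq:old} is removed. The kernels may be singular, and the activations need only be measurable with linear growth.
\item The dependence on $(a,b,y)$ is explicit. For fixed $a$, the total variation error is $O(1/n)$ uniformly over all $b$ and all $y$.
\item For distinct inputs, continuous non-affine activations and comparable widths, we prove matching lower bounds for every $(a,b,y)$.
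\end{enumerate}
The theorem also covers the model with fixed variance. There it turns the cubic term of \cite{NBSR21} into a two-sided non-asymptotic estimate: the NNGP posterior is accurate in total variation exactly when $|y|=o(n^{1/3})$. All statements concern a fixed depth and a fixed finite input set, and we do not track how the constants depend on these.

The proof in \cite{CFT25} conditions on $\sigma^2$ and compares the two priors. This produces factors $\exp(|y|^2/\sigma^2)$, whose integrability requires \eqref{eq:old}. We condition on the hidden layers instead, and integrate out the output layer and $\sigma^2$ exactly. Such mixture representations are familiar when the variance is fixed; see for instance \cite{AFT25}. As in \cite{FHM25,Tre23,CP25}, the gain from $n^{-1/2}$ to $n^{-1}$ comes from the averaging of the first-order fluctuation of the kernel. The main work is to control this fluctuation under the posterior, from above and from below, for labels of any size.

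\subsection{Outline}

Section \ref{sec:prelim} describes the model. Section \ref{sec:main} states the main theorem and sketches its proof, and Section \ref{sec:cons} derives the consequences that are uniform in the labels. Complete proofs are in Appendices \ref{app:prior}--\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\one$ for the vector of ones, and $\ind$ for an indicator. For a random element $\xi$ we put $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

\subsection{Wasserstein and total variation distances}

For $p\ge1$, the distance $\W_p(\mu,\mu')$ is the infimum of $\|\xi-\xi'\|_p$ over all couplings of $\mu$ and $\mu'$. By Kantorovich duality, $\W_1(\mu,\mu')$ is the supremum of $\int h\,d(\mu-\mu')$ over $1$-Lipschitz functions $h$. We put $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. A random variable appearing as an argument stands for its law.

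\subsection{BNNs}

Fix a depth $L\ge2$, an input dimension $n_0$ and an output dimension $r=n_L$. Let $n=\min\{n_1,\dots,n_{L-1}\}$ be the smallest hidden width. The network is $f=f^{(L)}$, where
\[
f^{(0)}(x)=x,\qquad f^{(l)}(x)=W^{(l)}\varphi_l\big(f^{(l-1)}(x)\big)+b^{(l)}\in\R^{n_l},\qquad l=1,\dots,L.
\]
Here $\varphi_1$ is the identity. The activations $\varphi_2,\dots,\varphi_L$ act componentwise, and we assume throughout that they are Borel functions with $\sup_s|\varphi_l(s)|/(1+|s|)<\infty$.

For $l<L$, the entries of $W^{(l)}$ and $b^{(l)}$ are independent with laws $\cN(0,\omega_l/n_{l-1})$ and $\cN(0,\beta_l)$, where $\omega_l,\beta_l>0$ are fixed. Independently, $\sigma^2\sim\mathcal{IG}(a,b)$ has density proportional to $s^{-a-1}e^{-b/s}$, with $a,b>0$. Given all these variables, the entries of $W^{(L)}$ and $b^{(L)}$ are independent with laws $\cN(0,\sigma^2/n_{L-1})$ and $\cN(0,\sigma^2)$. We set $\omega_L=\beta_L=1$.

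Fix inputs $\mathbf x=(x_1,\dots,x_m)$. The first $k\ge1$ are training inputs and the others, if any, are test inputs. We regard $f(\mathbf x)$ as an $m\times r$ matrix, and $P\in\R^{k\times m}$ selects its first $k$ rows. The labels $y\in\R^{k\times r}$ are modelled as $Pf(\mathbf x)$ plus noise with conditionally independent $\cN(0,\sigma^2)$ entries. This is the hierarchical model of \cite{CFT25}. The \emph{fixed-variance model} is the same with $\sigma$ equal to a constant $\sigma_0>0$.

\smallskip
\noindent\textbf{Constants.} Positive constants $c,C$ may change from line to line. They depend only on $\mathbf x$, $k$, $L$, $r$, the activations, $(\omega_l,\beta_l)_l$, and the exponent $p$ when there is one. \emph{They never depend on the hidden widths, on $a$, $b$, $\sigma_0$, or on $y$.} We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{NNGP}

For $l\ge2$, $g\in\R^m$ and a positive semidefinite $m\times m$ matrix $S$, let
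\[
F_l(g)=\omega_l\,\varphi_l(g)\varphi_l(g)^T+\beta_l\one\one^T,\qquad \Phi_l(S)=\E_{g\sim\cN(0,S)}F_l(g).
\]
Let $g_i^{(l)}\in\R^m$ list the values of the $i$-th coordinate of $f^{(l)}$ on $\mathbf x$. The finite-width and limiting kernels are defined by $\Sigma^{(1)}=K^{(1)}=(\omega_1x_i^Tx_j/n_0+\beta_1)_{i,j}$ and
\begin{equation}\label{eq:kernels}
\Sigma^{(l+1)}=\frac1{n_l}\sum_{i=1}^{n_l}F_{l+1}\big(g_i^{(l)}\big),\qquad K^{(l+1)}=\Phi_{l+1}\big(K^{(l)}\big).
\end{equation}
For $l<L$, given the preceding layers, the vectors $g_i^{(l)}$ are independent with law $\cN(0,\Sigma^{(l)})$. Put
\[
\Sigma=\Sigma^{(L)},\qquad K=K^{(L)},\qquad H=\Sigma-K.
\]
Given $\sigma^2$ and the hidden layers, the columns of $f(\mathbf x)$ are independent with law $\cN(0,\sigma^2\Sigma)$. The NNGP model, with output $G(\mathbf x)$, is obtained by replacing $\Sigma$ with $K$.

\subsection{Concentration of the prior kernel}

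Let $\cS_l$ be the space of symmetric matrices with range contained in $\ran K^{(l)}$. Fix $\eta_0\in(0,1/2]$ not exceeding half of any non-zero eigenvalue of any $K^{(l)}$, and define
\[
\cB_l=\{S\in\cS_l:|S-K^{(l)}|\le\eta_0\},\qquad
\Delta_l=|\Sigma^{(l)}-K^{(l)}|+\ind\{\Sigma^{(l)}\notin\cS_l\},\qquad \Delta=\Delta_L.
\]
Thus $\Delta_l\le\eta_0$ if and only if $\Sigma^{(l)}\in\cB_l$.

\begin{proposition}\label{prop:prior}
There is a constant $c_0>0$ such that, for all widths, $l\le L$ and $p\ge1$,
\[
\E\exp\big(c_0n\log^2(1+\Delta_l)\big)\le2,\qquad \|\Delta_l\|_p\le\frac C{\sqrt n},\qquad |\E\Sigma^{(l)}-K^{(l)}|\le\frac Cn.
\]
\end{proposition}

The proof is in Appendix \ref{app:prior}. Moment and bias bounds of this kind are known under smoothness or non-degeneracy assumptions \cite{Han24,Tre23}. Restricting a random covariance to the range of its mean is also a known device; see \cite{BT24} and \cite[Remark 1]{CP25}. The indicator in $\Delta_l$ lets us carry this restriction through all the layers.

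\section{Student-\texorpdfstring{$t$}{t} approximation of posterior BNNs}\label{sec:main}

\subsection{Law of posterior NNGP}

Let $\nu=2a+rk$, so that $\nu>1$. For a positive semidefinite $S$, put $S_\cD=PSP^T$, $R_S=(I+S_\cD)^{-1}$ and
\begin{gather*}
M(S)=SP^TR_Sy,\qquad V(S)=S-SP^TR_SPS,\\
q(S)=\tr(y^TR_Sy),\qquad \tau(S)^2=\frac{2b+q(S)}\nu.
\end{gather*}
A \emph{standard $t_\nu$ vector} in a Euclidean space is a standard Gaussian vector divided by an independent $(\chi^2_\nu/\nu)^{1/2}$. In the fixed-variance model we put $\nu=\infty$ and $\tau(S)=\sigma_0$, and a standard $t_\infty$ vector is standard Gaussian. We use the following classical conjugacy formula, whose proof is recalled in Appendix \ref{app:post}.

\begin{lemma}\label{lem:conj}
Replace $\Sigma$ in the model by a deterministic matrix $S$. Then the posterior law of the output is that of
\begin{equation}\label{eq:Z}
Z(S)=M(S)+\tau(S)V(S)^{1/2}T,
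\end{equation}
with $T$ standard $t_\nu$ in $\R^{m\times r}$. Up to a factor independent of $S$, the marginal density of $y$ is $\det(I+S_\cD)^{-r/2}(2b+q(S))^{-\nu/2}$ if $\nu<\infty$, and $\det(I+S_\cD)^{-r/2}e^{-q(S)/(2\sigma_0^2)}$ if $\nu=\infty$.
\end{lemma}

The posterior law $\mpost$ of $G(\mathbf x)$ is therefore the Student-$t$ law of $Z(K)$. Our estimates are expressed through its scale and the standardized size of the labels,
\begin{equation}\label{eq:rho}
\tau=\tau(K),\qquad \rho=\frac{\sqrt{q(K)}}{\tau}\asymp\frac{|y|}\tau.
\end{equation}
In the Inverse-Gamma model the scale grows with the labels, and
\begin{equation}\label{eq:rhonu}
\rho^2=\nu\,\frac{q(K)}{2b+q(K)}<\nu\qquad\text{for all $b$ and $y$.}
\end{equation}

\subsection{Posterior BNNs}

Let $\npost$ be the posterior law of $f(\mathbf x)$. Put $\alpha=\rho^2/\nu\in[0,1)$ and
\[
U(S)=1-\frac{q(S)}{q(K)},\qquad X(S)=-\frac1\alpha\log\big(1-\alpha U(S)\big),\qquad D(S)=-\frac r2\log\frac{\det(I+S_\cD)}{\det(I+K_\cD)}.
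\]
We set $U=0$ if $y=0$, and $X=U$ if $\alpha=0$. Note that $\tau(S)^2=\tau^2(1-\alpha U(S))$. For $\lambda\ge0$, define a law for the hidden layers by
\[
w_\lambda(S)=e^{D(S)+\lambda X(S)},\qquad \frac{d\QQ_\lambda}{d\PP}=\frac{w_\lambda(\Sigma)}{\E w_\lambda(\Sigma)},
\]
where $\PP$ is their prior law, and write $\E_\lambda$ for the expectation under $\QQ_\lambda$. By Lemma \ref{lem:conj}, $w_{\rho^2/2}(S)$ is the ratio of the marginal densities of $y$ under $S$ and under $K$. Bayes' formula gives
\begin{equation}\label{eq:mixture}
\npost=\text{law of }Z(\Sigma)\text{ under }\QQ_{\rho^2/2},\text{ with $T$ independent of $\Sigma$}.
\end{equation}
The lower bound will use other values of $\lambda$ as well, so we leave it free.

\begin{proposition}\label{prop:post}
Let $\kappa=1+\lambda$. For every $\lambda\ge0$,
\begin{equation}\label{eq:evidence}
|\log\E w_\lambda(\Sigma)|\le C\kappa^2/n.
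\end{equation}
If $\lambda\le n$, then for every $p\ge1$,
\begin{equation}\label{eq:postmom}
(\E_\lambda\Delta^p)^{2/p}\le C\Big(\frac1n+\frac{\kappa^2}{n^2}\Big)\le\frac{C\kappa}n,\qquad |\E_\lambda H|\le\frac{C\kappa}n.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:post}.

\subsection{Main result}

Define
\[
\eps=(1+\rho)\min\Big\{1,\frac{(1+\rho)^2}n\Big\},\qquad \Theta_p=\Big(1-\frac p\nu\Big)^{-1/p}\quad(1\le p<\nu).
\]
Then $\min\{1,\eps\}=\min\{1,(1+\rho)^3/n\}$, and $\eps\asymp(1+\rho)^3/n$ whenever $\rho^2\le n$.

\begin{theorem}\label{thm:main}
Consider the Inverse-Gamma model with any $a,b>0$, or the fixed-variance model with any $\sigma_0>0$. Let $y\in\R^{k\times r}$ be arbitrary.
\begin{enumerate}
\item[(i)] For all widths,
\[
\TV(\npost,\mpost)\le C\min\Big\{1,\frac{(1+\rho)^3}n\Big\}.
\]
If $1\le p<\nu$, and either $m=k$ or $\rho^2\le n$, then
\[
\W_p(\npost,\mpost)\le C\,\Theta_p\,\tau\eps.
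\]
\item[(ii)] Suppose that the training inputs are distinct, that $\varphi_2,\dots,\varphi_L$ are continuous and not affine, and that $n_{L-1}\le\Lambda n$ for some $\Lambda\ge1$. There are constants $c,n_*>0$, which may also depend on $\Lambda$, such that for $n\ge n_*$,
\[
\TV(\npost,\mpost)\ge c\min\Big\{1,\frac{(1+\rho)^3}n\Big\},\qquad \W_1(\npost,\mpost)\ge c\,\tau\eps.
\]
\end{enumerate}
The constants $C$, $c$ and $n_*$ do not depend on the hidden widths, on $a$, $b$, $\sigma_0$, or on $y$.
\end{theorem}

\begin{remark}
The theorem of \cite{CFT25} is stated for $m=k$, in which case (i) has no restriction on $n$. With test inputs, \eqref{eq:rhonu} shows that $n\ge\nu$ suffices for all labels. Since $\W_p\ge\W_1$, part (ii) applies to every $\W_p$. It matches (i) up to the factor $\Theta_p$, which is bounded when $\nu$ stays away from $p$. For $p\ge\nu$, neither posterior has a finite $p$-th moment. Some hypothesis on the activations is needed in (ii), because a constant $\varphi_L$ gives $\Sigma=K$ and zero error.
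\end{remark}

The upper bound uses the following stability property of Student-$t$ laws, which is uniform in the number of degrees of freedom.

\begin{proposition}\label{prop:affine}
Let $T$ be standard $t_\nu$ in $\R^d$, with $1<\nu\le\infty$. Let $\xi=(u,A)\in\R^d\times\R^{d\times d}$ be integrable and independent of $T$, and put $T_\xi=u+(I+A)T$. For $1\le p<\nu$,
\[
\TV(T_\xi,T)\le C\big(|\E\xi|+\|\xi\|_2^2\big),\qquad \W_p(T_\xi,T)\le C\,\Theta_p\big(|\E\xi|+\|\xi\|_{2p}^2\big),
\]
where $C$ depends only on $d$ and $p$.
\end{proposition}

\begin{proof}[Sketch of the proof of Theorem \ref{thm:main}]
By \eqref{eq:mixture}, the posterior BNN is a random affine perturbation of its limit. In units of $\tau$, a change $H$ in the kernel produces a perturbation of size at most $C(1+\rho)|H|$. For $\rho^2\le n$, Proposition \ref{prop:post} bounds the posterior mean of $H$ by $C(1+\rho)^2/n$. Proposition \ref{prop:affine} then gives the product of these two factors, which is (i).

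For (ii) there are two cases. When $\rho$ is large, a change of measure in the last hidden layer shows that the posterior kernel moves so as to fit the labels better. This shifts the posterior mean by at least $c\tau\eps$ in the direction of $y$. When $\rho$ is bounded, we expand the posterior density to order $1/n$. The variance of $\Sigma$ contributes a quartic term that the other terms cannot cancel. The full proofs of the theorem and of Proposition \ref{prop:affine} are in Appendix \ref{app:main}.
\end{proof}

\section{Uniformity in the labels}\label{sec:cons}

The bound \eqref{eq:rhonu} has no analogue when the variance is fixed, and this separates the two models.

\begin{corollary}\label{cor:uniform}
In the Inverse-Gamma model, for all $a>0$ and all widths,
\[
\sup_{b>0,\;y}\TV(\npost,\mpost)\le\frac{C(1+a)^{3/2}}n.
\]
If $1\le p<\nu$, and either $m=k$ or $n\ge\nu$, then
\[
\W_p(\npost,\mpost)\le C\,\Theta_p\,\frac{(1+a)\sqrt{b+|y|^2}}n.
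\]
Under the hypotheses of Theorem \ref{thm:main}(ii), for $n\ge n_*$ and all $a,b,\sigma_0>0$,
\begin{align*}
\sup_y\TV(\npost,\mpost)&\asymp\min\{1,(1+a)^{3/2}/n\}&&\text{in the Inverse-Gamma model},\\
\TV(\npost,\mpost)&\asymp\min\{1,(1+|y|/\sigma_0)^3/n\}&&\text{in the fixed-variance model}.
\end{align*}
\end{corollary}

\begin{proof}
In the Inverse-Gamma model, $\rho^2<\nu\asymp1+a$ and $\tau(1+\rho)^3\le8\nu\sqrt{2b+q(K)}$. Moreover $\rho^2\to\nu$ as $|y|\to\infty$. In the fixed-variance model, $\rho\asymp|y|/\sigma_0$. Now apply Theorem \ref{thm:main}.
\end{proof}

Under these hypotheses, the worst-case error of the Student-$t$ approximation tends to zero if and only if $a=o(n^{2/3})$. With a fixed variance it stays bounded away from zero, however wide the network is.

For noisy observations, the approximation is also uniform in relative error. It therefore applies to events of arbitrarily small probability.

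\begin{corollary}
In the Inverse-Gamma model, let $\widetilde\pi(y'\mid y)$ and $\pi(y'\mid y)$ be the posterior predictive densities of the noisy labels $y'$ at the test inputs, for the BNN and the NNGP respectively. For all $a>0$ and all widths,
\[
\sup_{b>0,\;y,\;y'}\Big|\log\frac{\widetilde\pi(y'\mid y)}{\pi(y'\mid y)}\Big|\le\frac{C(1+a)^2}n.
\]
\end{corollary}

\begin{proof}
The ratio of the marginal densities of $y$ in the two models is $\E w_{\rho^2/2}(\Sigma)$. By \eqref{eq:evidence} and \eqref{eq:rhonu}, its logarithm is at most $C(1+a)^2/n$ in absolute value. The same holds for $(y,y')$, on treating all $m$ inputs as training inputs. Subtract the two logarithms.
\end{proof}

\appendix

\section{Prior kernel}\label{app:prior}

We use two standard facts. First, the average of $N$ independent centred variables with sub-exponential norm at most $B$ has $L^j$ norm at most $CB(\sqrt{j/N}+j/N)$, for all $j\ge1$. This follows by integrating Bernstein's inequality \cite[Theorem 2.8.1]{Ver18}. Second, if $\|Y\|_j\le B\sqrt j$ for all $j\ge1$, then $\E e^{cY^2/B^2}\le2$ \cite[Proposition 2.5.2]{Ver18}. In this appendix no constant depends on $j$.

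\begin{proof}[Proof of Proposition \ref{prop:prior}]
Fix $l<L$. For $S\in\cB_l$, the law $\cN(0,S)$ has a positive density on $\ran K^{(l)}$, which depends smoothly on $S$. This has two consequences.

First, differentiation of the density shows that $\Phi_{l+1}$ is smooth on a neighbourhood of $\cB_l$ in $\cS_l$. Extend its differential at $K^{(l)}$ to a linear map $\mathcal A_l$ on all symmetric matrices. Then
\begin{equation}\label{eq:phi}
\begin{gathered}
|\Phi_{l+1}(\Sigma^{(l)})-K^{(l+1)}|\le C\Delta_l,\\
|\Phi_{l+1}(\Sigma^{(l)})-K^{(l+1)}-\mathcal A_l(\Sigma^{(l)}-K^{(l)})|\le C\Delta_l^2.
\end{gathered}
\end{equation}
If $\Delta_l\le\eta_0$, this is Taylor's formula. If $\Delta_l>\eta_0$, it follows from $|\Phi_{l+1}(S)|\le C(1+|S|)$, which holds by linear growth.

Second, if $z\in\ker K^{(l+1)}$, then $z^TF_{l+1}(g)z$ is non-negative and has mean zero under $\cN(0,K^{(l)})$. Hence $F_{l+1}(g)z=0$ almost surely, and so $F_{l+1}(g)\in\cS_{l+1}$ almost surely. The same is true under the equivalent law $\cN(0,S)$, for any $S\in\cB_l$. Consequently, almost surely,
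\begin{equation}\label{eq:range}
\ind\{\Sigma^{(l+1)}\notin\cS_{l+1}\}\le\ind\{\Delta_l>\eta_0\}\le\Delta_l/\eta_0.
\end{equation}

Given the preceding layers, the summands in \eqref{eq:kernels} are independent with mean $\Phi_{l+1}(\Sigma^{(l)})$. By linear growth, their entries have sub-exponential norm at most $C(1+\Delta_l)$. The first fact above, applied conditionally, together with \eqref{eq:phi} and \eqref{eq:range}, gives
\[
\|\Delta_{l+1}\|_j\le C\|\Delta_l\|_j+C(1+\|\Delta_l\|_j)\big(\sqrt{j/n}+j/n\big).
\]
Since $\Delta_1=0$, induction yields $\|\Delta_l\|_j\le C\sqrt{j/n}$ for $j\le n$, and $\|\Delta_l\|_j\le C(j/n)^L$ for $j\ge n$. This proves the moment bound. As $\log(1+s)\le\min\{s,2Ls^{1/(2L)}\}$, we also obtain $\|\log(1+\Delta_l)\|_j\le C\sqrt{j/n}$ for all $j\ge1$. The second fact gives the exponential bound.

Finally, taking expectations in \eqref{eq:phi} gives
\[
|\E\Sigma^{(l+1)}-K^{(l+1)}|\le C|\E\Sigma^{(l)}-K^{(l)}|+C/n,
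\]
and the bias bound follows by induction.
\end{proof}

\section{Posterior laws}\label{app:post}

\begin{proof}[Proof of Lemma \ref{lem:conj}]
Given $\sigma^2$, the columns of $y$ are independent with law $\cN(0,\sigma^2(I+S_\cD))$. Given $(\sigma^2,y)$, the output is Gaussian with mean $M(S)$ and independent columns of covariance $\sigma^2V(S)$. This settles the case $\nu=\infty$. For $\nu<\infty$, the joint density of $(\sigma^2,y)$ at $(s,y)$ is proportional to
\[
\det(I+S_\cD)^{-r/2}s^{-\nu/2-1}\exp\Big(-\frac{2b+q(S)}{2s}\Big).
\]
Integration in $s$ gives the marginal density of $y$. Given $y$, the variance $\sigma^2$ has the law of $\tau(S)^2\nu/\chi_\nu^2$, which gives \eqref{eq:Z}.
\end{proof}

From now on, $U$, $X$, $D$ and $w_\lambda$ without an argument are evaluated at $\Sigma$. Put
\[
v=R_Ky/\sqrt{q(K)},\qquad \ell(H)=\tr(v^TH_\cD v),\qquad \ell_0(H)=-\tfrac r2\tr(R_KH_\cD),
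\]
where $H_\cD=PHP^T$, and $v=0$ if $y=0$. For $y\ne0$ we have $\|I+K_\cD\|_{\mathrm{op}}^{-1}\le|v|^2\le1$.

\begin{lemma}\label{lem:weight}
For every value of $\Sigma$,
\begin{gather}
-|H|\le U\le X\le\log(1+|H|),\qquad |D|\le C\log(1+|H|),\label{eq:w1}\\
(X-U)+|U-\ell(H)|+|D-\ell_0(H)|\le C|H|^2.\label{eq:w2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta=|H|$. Both $I+\Sigma_\cD$ and $I+K_\cD$ dominate $I$, and their difference has operator norm at most $\delta$. Hence each is at most $1+\delta$ times the other. This gives the bound on $D$, and also $(1+\delta)^{-1}\le1-U\le1+\delta$. In particular $-\delta\le U\le\log(1+\delta)$. For $\alpha>0$, the inequality $-\log(1-s)\ge s$ gives $X\ge U$. The weighted arithmetic-geometric mean inequality gives
\[
1-\alpha U=(1-\alpha)+\alpha(1-U)\ge(1-U)^\alpha\ge(1+\delta)^{-\alpha},
\]
so $X\le\log(1+\delta)$. This proves \eqref{eq:w1}.

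If $\delta>1/2$, then \eqref{eq:w2} follows from \eqref{eq:w1}. If $\delta\le1/2$, then $X-U\le\alpha U^2\le\delta^2$, and the estimate for $D$ is Taylor's formula. The estimate for $U$ follows from the resolvent identity, which gives $U=\ell(H)-\tr(v^TH_\cD R_\Sigma H_\cD v)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:post}]
Write $w=w_\lambda$ and $Y=\log(1+\Delta)$. Lemma \ref{lem:weight} and Proposition \ref{prop:prior} give
\[
|\log w|\le C\kappa\Delta,\qquad w\le e^{C\kappa Y},\qquad |\E\log w|\le C\kappa/n.
\]
By Jensen's inequality, $\E w\ge e^{-C\kappa/n}$. Since $C\kappa Y\le c_0nY^2/2+C'\kappa^2/n$, we also have
\begin{equation}\label{eq:tilted}
\E\big[we^{c_0nY^2/2}\big]\le2e^{C\kappa^2/n}.
\end{equation}
These two bounds prove \eqref{eq:evidence} when $\kappa\ge\sqrt n$. When $\kappa\le\sqrt n$, the Cauchy--Schwarz inequality and Proposition \ref{prop:prior} give
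\begin{equation}\label{eq:smallk}
\E\big[\Delta^2\max\{1,w\}\big]\le\|\Delta\|_4^2\big(\E e^{C\sqrt nY}\big)^{1/2}\le C/n.
\end{equation}
As $w\le1+\log w+(\log w)^2\max\{1,w\}$, it follows that $\E w\le1+C\kappa^2/n$. This completes the proof of \eqref{eq:evidence}.

Now let $\lambda\le n$ and $s^2=1/n+\kappa^2/n^2$. Then $ns^2\ge1$ and $s^2\le3\kappa/n\le6$. Dividing \eqref{eq:tilted} by $\E w$ gives $\E_\lambda e^{c_0nY^2/2}\le e^{Cns^2}$. Jensen's inequality for the power $1/(ns^2)$ yields
\[
\E_\lambda e^{c_0Y^2/(2s^2)}\le C.
\]
Since $\Delta\le Ye^Y$ and $s$ is bounded, we get $(\E_\lambda\Delta^p)^{1/p}\le Cs$. This is the first estimate in \eqref{eq:postmom}.

If $\kappa\ge\sqrt n$, then $|\E_\lambda H|\le Cs\le C\kappa/n$. If $\kappa\le\sqrt n$, we use $|w-1|\le|\log w|\max\{1,w\}$ and \eqref{eq:smallk} to obtain
\[
|\E_\lambda H|\le\frac{|\E H|+\E[|H|\,|w-1|]}{\E w}\le\frac{C\kappa}n.\qedhere
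\]
\end{proof}

\section{Proof of the main result}\label{app:main}

\subsection{Affine perturbations of Student-\texorpdfstring{$t$}{t} laws}

We use the following consequence of \cite[Theorem 8.3.1]{AGS08}. Let $p>1$, and let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures on $\R^d$ with finite $p$-th moments. If $\partial_s\mu_s+\operatorname{div}(\mathbf v_s\mu_s)=0$ in the sense of distributions, then
\begin{equation}\label{eq:BB}
\W_p(\mu_0,\mu_1)\le\int_0^1\|\mathbf v_s\|_{L^p(\mu_s)}\,ds.
\end{equation}
We apply it along a linear interpolation, following Peyre \cite{Pey18} and Ledoux \cite{Led17}.

\begin{proof}[Proof of Proposition \ref{prop:affine}]
Here constants depend only on $d$ and $p$, and $1/\infty=0$.

\emph{Step 1: density bounds.} Let $\pi$ be the density of $T$, and put
\[
\psi(z)=\frac{1+|z|^2}{1+|z|^2/\nu}\in[1,\nu].
\]
We have
\[
\nabla\log\pi(z)=-\frac{(1+d/\nu)z}{1+|z|^2/\nu},\qquad |\nabla^2\log\pi(z)|\le\frac C{1+|z|^2/\nu}.
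\]
For deterministic $\xi$ with $|\xi|\le1/4$, the density of $T_\xi$ is $\pi_\xi(z)=\pi(z_\xi)/\det(I+A)$, where $z_\xi=(I+A)^{-1}(z-u)$. The vector $z_\xi$ and its first two derivatives in $\xi$ are bounded by $C(1+|z|)$, and $1+|z_\xi|^2/\nu\asymp1+|z|^2/\nu$. Hence the first two derivatives of $\log\pi_\xi(z)$ in $\xi$ are bounded by $C_1\psi(z)$, for a constant $C_1$. Let $\eta=\min\{1/4,1/(16pC_1)\}$. For $|\xi|\le\eta$, the ratio $\cR_\xi(z)=\pi_\xi(z)/\pi(z)$ and its first two derivatives in $\xi$ are then bounded by
\[
B(z)=C\psi(z)^2e^{\psi(z)/(16p)}.
\]

\emph{Step 2: integrability.} We claim that
\begin{equation}\label{eq:B}
\|1+|T|\|_p\le C\Theta_p,\qquad \|B(T)\|_{2p}\le C,\qquad \|(1+|T|)B(T)\|_p\le C\Theta_p.
\end{equation}
The case $\nu=\infty$ is immediate, so let $\nu<\infty$. The first bound follows from
\[
\Big(1-\frac p\nu\Big)\E\Big(\frac\nu{\chi^2_\nu}\Big)^{p/2}=\Big(\frac\nu2\Big)^{p/2-1}\frac{\Gamma(1+(\nu-p)/2)}{\Gamma(\nu/2)},
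\]
because the right side is continuous for $\nu\in[p,\infty)$ and tends to $1$ at infinity.

The variable $\beta=|T|^2/(\nu+|T|^2)$ has the Beta$(d/2,\nu/2)$ law, and $\psi(T)\le1+\nu\beta$. For every integer $j\ge1$,
\[
\E(\nu\beta)^j=\prod_{i=0}^{j-1}\frac{\nu(d+2i)}{\nu+d+2i}\le\E(\chi^2_d)^j.
\]
Thus $\E e^{\psi(T)/4}\le e^{1/4}2^{d/2}$, which gives the second bound. The third follows from the Cauchy--Schwarz inequality if $\nu\ge4p$. If $\nu<4p$, it follows from the first, since then $\psi\le4p$ and $B\le C$.

\emph{Step 3: truncation and total variation.} Replace $\xi$ by $\xi\,\ind\{|\xi|\le\eta\}$. This changes $\E\xi$ by at most $\|\xi\|_2^2/\eta$. It changes the law of $T_\xi$ by at most $\|\xi\|_2^2/\eta^2$ in total variation, and by at most $C\Theta_p\|\xi\|_{2p}^2/\eta$ in $\W_p$. We may therefore assume $|\xi|\le\eta$. With $\delta=|\E\xi|+\|\xi\|_2^2$, Taylor's formula gives $|\E\cR_\xi(z)-1|\le C\delta B(z)$. Integration against $\pi$ proves the total variation bound.

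\emph{Step 4: Wasserstein distance.} For a Lipschitz function $h$, differentiating $h(T_{s\xi})$ in $s$ gives
\begin{equation}\label{eq:flux}
\E h(T_\xi)-\E h(T)=\int\nabla h(z)\cdot J(z)\,\pi(z)\,dz,\qquad J(z)=\E\int_0^1(u+Az_{s\xi})\cR_{s\xi}(z)\,ds.
\end{equation}
By Step 1, the last integrand differs from $u+Az$ by at most $C|\xi|^2(1+|z|)B(z)$. Hence $|J(z)|\le C\delta(1+|z|)B(z)$, and $\|J(T)\|_p\le C\Theta_p\delta$ by \eqref{eq:B}. For $p=1$, we conclude by duality.

For $p>1$, let $\mu_s$ have density $\pi^{(s)}=(1-s)\pi+s\E\pi_\xi\ge(1-s)\pi$. By \eqref{eq:flux}, the continuity equation holds with $\mathbf v_s=J\pi/\pi^{(s)}$, and
\[
\|\mathbf v_s\|_{L^p(\mu_s)}\le(1-s)^{1/p-1}\|J(T)\|_p.
\]
Now \eqref{eq:BB} gives $\W_p(T_\xi,T)\le p\|J(T)\|_p\le C\Theta_p\delta$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\lambda=\rho^2/2$ and $\kappa=1+\lambda$. In this proof all norms are taken under $\QQ_\lambda$, with $T$ independent as in \eqref{eq:mixture}. Recall that $|y|\le C\tau\rho$.

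Suppose first that $\rho^2>n$. Then $\eps=1+\rho$ and the total variation bound is trivial. If $m=k$, then $M(S)=(I-R_S)y$ and $V(S)=I-R_S$. Also $q(S)\le|y|^2\le Cq(K)$, so $\tau(S)\le C\tau$. Hence $|Z(S)|\le C\tau(\rho+|T|)$ for every $S$, and the Wasserstein bound follows from \eqref{eq:B}.

From now on $\rho^2\le n$, so that \eqref{eq:postmom} applies and $\eps\asymp(1+\rho)\kappa/n$.

\emph{Step 1: localization.} Let $\widehat\Sigma=\Sigma$ if $\Delta\le\eta_0$, and $\widehat\Sigma=K$ otherwise. Then $\widehat\Sigma\in\cB_L$, and
\[
\TV\big(Z(\Sigma),Z(\widehat\Sigma)\big)\le\QQ_\lambda(\Delta>\eta_0)\le C\kappa/n\le C\eps.
\]
We have $|M(S)|\le|S||y|$ and $0\le V(S)\le S$. By \eqref{eq:w1}, $\tau(\Sigma)^2\le\tau^2(1+\Delta)$. Therefore $|Z(\Sigma)|+|Z(K)|\le C\tau(1+\Delta)(\rho+|T|)$. Since $(1+\Delta)\ind\{\Delta>\eta_0\}\le C\Delta^2$,
\[
\|Z(\Sigma)-Z(\widehat\Sigma)\|_p\le C\Theta_p\tau(1+\rho)\|\Delta\|_{2p}^2\le C\Theta_p\tau\eps.
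\]
It remains to compare $Z(\widehat\Sigma)$ with $Z(K)$.

\emph{Step 2: standardization.} Let $\mathcal V$ be the space of $m\times r$ matrices with columns in $\ran K$. The orthogonal projection $T'$ of $T$ on $\mathcal V$ is standard $t_\nu$ in $\mathcal V$. The identity
\[
V(S)=S^{1/2}\big(I+S^{1/2}P^TPS^{1/2}\big)^{-1}S^{1/2}
\]
shows that $\ran V(S)=\ran K$ for $S\in\cB_L$. For such $S$ we also have $M(S)\in\mathcal V$. Taking inverses on $\ran K$, define $\xi(S)=(u(S),A(S))$ by
\[
u(S)=\tau^{-1}V(K)^{-1/2}\big(M(S)-M(K)\big),\qquad I+A(S)=\sqrt{1-\alpha U(S)}\;V(K)^{-1/2}V(S)^{1/2},
\]
where $A(S)$ acts on $\mathcal V$ by left multiplication. Then $\xi(K)=0$ and
\begin{equation}\label{eq:standard}
Z(S)=M(K)+\tau V(K)^{1/2}\,T'_{\xi(S)}.
\end{equation}

On the compact convex set $\cB_L$, the maps $S\mapsto SP^TR_S$ and $S\mapsto V(S)^{1/2}$ are smooth and do not involve $a$, $b$, $\sigma_0$ or $y$. The derivatives of $U$ are bounded uniformly in $y$, because $|y|^2\le Cq(K)$. Moreover $1-\alpha U\ge1/2$ there. Hence the first two derivatives of $\xi$ on $\cB_L$ are bounded by $C(1+\rho)$.

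\emph{Step 3: conclusion.} We have $|\E_\lambda(\widehat\Sigma-K)|\le|\E_\lambda H|+\E_\lambda\Delta^2/\eta_0$. Taylor's formula and \eqref{eq:postmom} give
\begin{gather*}
|\E_\lambda\xi(\widehat\Sigma)|\le C(1+\rho)\big(|\E_\lambda H|+\E_\lambda\Delta^2\big)\le C\eps,\\
\|\xi(\widehat\Sigma)\|_{2p}^2\le C(1+\rho)^2\Big(\frac1n+\frac{\kappa^2}{n^2}\Big)\le C(\eps+\eps^2).
\end{gather*}
If $\eps\le1$, both assertions follow from \eqref{eq:standard} and Proposition \ref{prop:affine}. If $\eps>1$, the total variation bound is trivial, and \eqref{eq:standard} gives directly
\[
\|Z(\widehat\Sigma)-Z(K)\|_p\le C\Theta_p\tau\|\xi(\widehat\Sigma)\|_p\le C\Theta_p\tau\eps.\qedhere
\]
\end{proof}

\subsection{Non-degeneracy of the fluctuations}

In the rest of the paper we assume the hypotheses of Theorem \ref{thm:main}(ii), and constants may depend on $\Lambda$. Projection on the training coordinates does not increase either distance, so we take $m=k$. By Proposition \ref{prop:prior}, we may choose $n_*$ so that
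\begin{equation}\label{eq:half}
\PP\big(\Sigma^{(L-1)}\in\cB_{L-1}\big)\ge1/2\qquad\text{for }n\ge n_*.
\end{equation}

\begin{lemma}\label{lem:nondeg}
The matrix $K$ is invertible. For every non-zero $v\in\R^{k\times r}$, the continuous function $h_v(g)=|v^T\varphi_L(g)|^2$ is not constant on $\ran K^{(L-1)}$.
\end{lemma}

\begin{proof}
We begin with the classical argument for the linear independence of ridge functions. Suppose that $K^{(l)}$ is the Gram matrix of non-zero, pairwise non-proportional vectors $e_1,\dots,e_k$. This holds for $l=1$, with $e_i=(\sqrt{\omega_1/n_0}\,x_i,\sqrt{\beta_1})$. The range of $K^{(l)}$ consists of the vectors $(\langle z,e_i\rangle)_{i\le k}$.

Assume that $\sum_i\gamma_i\varphi_{l+1}(\langle z,e_i\rangle)=0$ for all $z$, with, say, $\gamma_1\ne0$. For each $i\ge2$, differentiate in the sense of distributions along a direction orthogonal to $e_i$ but not to $e_1$. We find that the derivative of order $k-1$ of $\varphi_{l+1}$ vanishes. So $\varphi_{l+1}$ is a polynomial, and it is affine by linear growth, which is excluded. Thus the $k$ coordinates of $\varphi_{l+1}(g)$ are linearly independent continuous functions on $\ran K^{(l)}$. It follows that $K^{(l+1)}$ is positive definite, and the argument can be repeated up to $l=L-1$.

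Since $K^{(L-1)}\ge\beta_{L-1}\one\one^T$, its range contains the line $\R\one$. On this line, $h_v(s\one)=\varphi_L(s)^2|v^T\one|^2$. The function $\varphi_L^2$ is not constant, because $\varphi_L$ is continuous and not constant. If $h_v$ were constant on $\ran K^{(L-1)}$, we would therefore have $v^T\one=0$, and the constant would be zero. This contradicts the linear independence just proved.
\end{proof}

\subsection{Lower bounds for large labels}\label{sec:large}

\begin{lemma}\label{lem:drift}
There are constants $\lambda_1\ge2$ and $c,n_*>0$ such that, for $y\ne0$, $n\ge n_*$ and $\lambda\ge\lambda_1$,
\[
\E_\lambda U\ge c\min\{1,\lambda/n\}.
\]
\end{lemma}

\begin{proof}
We keep $v$ and $\alpha$ fixed and vary $\lambda$. Since $1-\|I+K\|_{\mathrm{op}}\le U\le1$ and $\alpha<1$, the variables $U$, $X$ and $e^D$ are bounded. Hence $\Psi(\lambda)=\log\E w_\lambda$ is smooth and convex, with $\Psi'(\lambda)=\E_\lambda X$. As $X$ is an increasing function of $U$,
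\begin{equation}\label{eq:monotone}
\frac d{d\lambda}\E_\lambda U=\Cov_{\QQ_\lambda}(U,X)\ge0.
\end{equation}

\emph{Step 1: a change of measure.} Let $\chi=\tanh h_v$, which takes values in $[0,1]$. Write $\E_S$ and $\Cov_S$ for mean and covariance under $\cN(0,S)$, and put $\Xi(S)=\Cov_S(F_L,\chi)$. Then $|\Xi(S)|\le C(1+|S|)$. Since $\ell(F_L(g))=h_v(g)+|v^T\one|^2$,
\[
\ell(\Xi(S))=\Cov_S(h_v,\tanh h_v)\ge0.
\]
For $S\in\cB_{L-1}$ this covariance is strictly positive, by Lemma \ref{lem:nondeg}. It is continuous in $(S,v)$, and $v$ ranges in a fixed compact set not containing $0$. So $\ell(\Xi(S))\ge c$ on $\cB_{L-1}$.

For $0\le t\le1/2$, define a law $\PP^t$ for the hidden neurons as follows. The layers before the last hidden one keep their prior law. Given them, with $S=\Sigma^{(L-1)}$, the vectors $g_i^{(L-1)}$ are independent with density $1+t(\chi-\E_S\chi)\in[1/2,3/2]$ relative to $\cN(0,S)$. Bounding the relative entropy of each neuron by its $\chi^2$-divergence, we get
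\[
\operatorname{Ent}(\PP^t\mid\PP)\le n_{L-1}t^2\le\Lambda nt^2.
\]
Under $\PP^t$ and given $S$, the matrix $\Sigma$ has mean $\Phi_L(S)+t\,\Xi(S)$, and its entries have variance at most $C(1+|S|)^2/n$. Proposition \ref{prop:prior}, \eqref{eq:phi} and \eqref{eq:half} imply
\begin{equation}\label{eq:Pt}
\E^t\ell(H)\ge ct-\frac Cn,\qquad |\E^tH|\le C\Big(t+\frac1n\Big),\qquad \E^t|H|^2\le C\Big(t^2+\frac1n\Big).
\end{equation}

\emph{Step 2: the variational bound.} Let $1\le\lambda\le n$. Jensen's inequality, \eqref{eq:w2} and \eqref{eq:Pt} give
\[
\Psi(\lambda)\ge\E^t[D+\lambda X]-\operatorname{Ent}(\PP^t\mid\PP)\ge c\lambda t-Ct-Cnt^2-C\lambda/n.
\]
Take $t=c'\lambda/n$, with a sufficiently small constant $c'\le1/2$. Then $\Psi(\lambda)\ge c\lambda^2/n-C\lambda/n$. Also $\Psi(0)\le C/n$ by \eqref{eq:evidence}. By convexity,
\[
\E_\lambda X\ge\frac{\Psi(\lambda)-\Psi(0)}\lambda\ge\frac{c\lambda-C}n.
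\]
Using $X-U\le C|H|^2$ and \eqref{eq:postmom}, we conclude that
\[
\E_\lambda U\ge\frac{c\lambda}n-\frac Cn-\frac{C\lambda^2}{n^2}.
\]
Hence there are constants $\lambda_1\ge2$ and $c_1\in(0,1]$ such that $\E_\lambda U\ge c\lambda/(2n)$ for $\lambda_1\le\lambda\le c_1n$. Take $n_*\ge\lambda_1/c_1$. For $\lambda>c_1n$, the claim follows from the case $\lambda=c_1n$ and \eqref{eq:monotone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) when $\lambda=\rho^2/2\ge\lambda_1$]
In this case $\eps\asymp\rho\min\{1,\lambda/n\}$ and $\nu>\rho^2\ge4$. Consider the $\tau^{-1}$-Lipschitz function
\[
\zeta(z)=\frac{\langle y,z-M(K)\rangle}{\tau|y|}.
\]
Under $\mpost$ it has mean zero and second moment at most $C$. Since $\langle y,M(S)\rangle=|y|^2-q(S)$, the representation \eqref{eq:mixture} and Lemma \ref{lem:drift} give
\begin{equation}\label{eq:shift}
\int\zeta\,d\npost=\frac{q(K)}{\tau|y|}\,\E_\lambda U\ge c\rho\,\E_\lambda U\ge c_2\eps
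\end{equation}
for a constant $c_2>0$. This proves the bound on $\W_1$.

For total variation, apply part (i) with $p=2$, noting that $\Theta_2\le\sqrt2$. It provides a coupling $(\zeta_1,\zeta_0)$ of the laws of $\zeta$ under $\npost$ and $\mpost$, with $\|\zeta_1-\zeta_0\|_2\le C\eps$. In particular $\|\zeta_1\|_2\le C(1+\eps)$. For $N>0$, let $[s]_N$ be the point of $[-N,N]$ nearest to $s$. The function $s-[s]_N$ is $1$-Lipschitz and vanishes on $[-N,N]$. By \eqref{eq:shift} and the Cauchy--Schwarz and Chebyshev inequalities,
\[
\E[\zeta_1]_N-\E[\zeta_0]_N\ge c_2\eps-\E\big[|\zeta_1-\zeta_0|\,\ind\{\max(|\zeta_0|,|\zeta_1|)>N\}\big]\ge c_2\eps-\frac{C\eps(1+\eps)}N.
\]
The left side is at most $2N\TV(\npost,\mpost)$. Taking $N$ to be a large constant multiple of $1+\eps$, we obtain $\TV(\npost,\mpost)\ge c\eps/(1+\eps)$, as required.
\end{proof}

\subsection{Lower bounds for bounded labels}

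\begin{proof}[Proof of Theorem \ref{thm:main}(ii) when $\lambda=\rho^2/2<\lambda_1$]
Now $\eps\asymp1/n$. Replacing $(y,b,\sigma_0)$ by $(y/\tau,b/\tau^2,\sigma_0/\tau)$ rescales both posteriors by $1/\tau$ and leaves $\rho$ unchanged. We may thus assume $\tau=1$, and then $|M(K)|\le|y|\le C$. Put $d=rk$ and $\iota=1/\nu\in[0,1]$, and let $\mathbb B$ be the closed unit ball of $\R^{k\times r}$. All $O(\cdot)$ terms below are uniform in $z\in\mathbb B$ and in the parameters.

\emph{Step 1: expansion of the density.} For invertible $S$, let $\pi_S$ be the density of $Z(S)$. Define
\[
\cE(z)=1+\iota\,\big|V(K)^{-1/2}(z-M(K))\big|^2\ge1.
\]
For $\nu<\infty$ and kernel $S$, integrating out $\sigma^2$ shows that the joint density of the output $z$ and the labels $y$ is proportional to
\[
(\det S)^{-r/2}\big(2b+|y-z|^2+\tr(z^TS^{-1}z)\big)^{-(\nu+d)/2}.
\]
At $S=K$, completing the square shows that the expression in the last parentheses equals $\nu\cE(z)$. Therefore
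\begin{equation}\label{eq:ratio}
\frac{w_\lambda(S)\pi_S(z)}{\pi_K(z)}=\Big(\frac{\det S}{\det K}\Big)^{-r/2}\phi_\iota\Big(\frac{\tr(z^T(S^{-1}-K^{-1})z)}{\cE(z)}\Big),\qquad \phi_\iota(s)=(1+\iota s)^{-(\nu+d)/2}.
\end{equation}
The same formula holds for $\nu=\infty$, with $\phi_0(s)=e^{-s/2}$. On $[-1/2,1/2]$, the function $\phi_\iota$ and its first three derivatives are bounded uniformly in $\iota$. Moreover
\[
\phi_\iota''(0)=\tfrac14(1+d\iota)\big(1+(d+2)\iota\big)\ge\tfrac14.
\]

Choose a constant $\eta_1\in(0,\eta_0]$ such that $|S-K|\le\eta_1$ implies $|S^{-1}-K^{-1}|\le1/2$, and let $\Omega_1=\{|H|\le\eta_1\}$. Since $\lambda$ is bounded, Propositions \ref{prop:prior} and \ref{prop:post} give
\begin{gather*}
\PP(\Omega_1^c)+\QQ_\lambda(\Omega_1^c)=O(n^{-2}),\qquad \E w_\lambda=1+O(n^{-1}),\\
|\E[H\ind_{\Omega_1}]|+\E|H|^2=O(n^{-1}),\qquad \E|H|^3=O(n^{-3/2}).
\end{gather*}
Expand the right side of \eqref{eq:ratio} to second order in $S-K$, put $S=\Sigma$, and integrate over $\Omega_1$. For $z\in\mathbb B$ we obtain
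\begin{equation}\label{eq:expansion}
\frac{\E_\lambda[\ind_{\Omega_1}\pi_\Sigma(z)]}{\pi_K(z)}=1+\frac{\Upsilon(z)}n+O(n^{-3/2}),\qquad \Upsilon=\gamma_0+\frac{\gamma_2}{\cE}+\frac{\gamma_4}{\cE^2}.
\end{equation}
Here $\gamma_j$ is a homogeneous polynomial of degree $j$ in $z$. Its coefficients depend on the widths and the parameters, but are bounded by $C$. The quartic term is
\[
\gamma_4(z)=\tfrac12\phi_\iota''(0)\,n\,\E\Big[\ind_{\Omega_1}\big(\tr(z^TK^{-1}HK^{-1}z)\big)^2\Big].
\]

\emph{Step 2: the quartic term is bounded below.} Under $g\sim\cN(0,S)$, the variance of $\varphi_L(g_1)^2$ is positive and continuous for $S\in\cB_{L-1}$. By \eqref{eq:half},
\[
\E|H|^2\ge\E\Var\big(\Sigma_{11}\mid\Sigma^{(L-1)}\big)\ge\frac c{n_{L-1}}\ge\frac c{\Lambda n}.
\]
On the other hand, $\E[|H|^2\ind_{\Omega_1^c}]\le\E|H|^4/\eta_1^2=O(n^{-2})$. The quadratic form
\[
H\mapsto\int_{\mathbb B}\big(\tr(z^TK^{-1}HK^{-1}z)\big)^2dz
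\]
is positive definite on symmetric matrices. After increasing $n_*$, we therefore have $\int_{\mathbb B}\gamma_4\,dz\ge c_3$ for a constant $c_3>0$.

\emph{Step 3: no cancellation.} Consider all tuples $(\iota,M,\gamma_0,\gamma_2,\gamma_4)$ with $\iota\in[0,1]$, $|M|\le C$, coefficients bounded by $C$, and $\int_{\mathbb B}\gamma_4\,dz\ge c_3$. They form a compact set. With $M$ in place of $M(K)$, and with $V(K)$ fixed, such a tuple determines $\cE$, $\pi_K$ and $\Upsilon$. The function $\Upsilon\pi_K\in C(\mathbb B)$ depends continuously on the tuple, including at $\iota=0$.

This function is never identically zero. Otherwise the polynomial $\gamma_0\cE^2+\gamma_2\cE+\gamma_4$ would vanish. As $\cE(0)\ge1$, its constant term gives $\gamma_0=0$, and then its part of degree two gives $\gamma_2=0$. Hence $\gamma_4=0$, which is excluded.

Let $\mathcal H$ be the class of $1$-Lipschitz functions that vanish outside $\mathbb B$. They are bounded by $1$. The quantity $\sup_{h\in\mathcal H}\int h\Upsilon\pi_K\,dz$ is a continuous and strictly positive function of the tuple, so it is at least a constant $c_4>0$. By \eqref{eq:mixture} and \eqref{eq:expansion},
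\[
\sup_{h\in\mathcal H}\int h\,d(\npost-\mpost)\ge\frac{c_4}n-\frac C{n^{3/2}}-\QQ_\lambda(\Omega_1^c)\ge\frac{c_4}{2n}
\]
for $n\ge n_*$, after a last increase of $n_*$. The left side is at most $\W_1(\npost,\mpost)$ and at most $2\TV(\npost,\mpost)$. Together with Section \ref{sec:large}, this proves Theorem \ref{thm:main}(ii).
\end{proof}

\end{document}
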